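\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amsfonts}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{asmp}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\title{A Short Proof of the Error Bound for the\\ Differentially Private Heavy Ball Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the error bound of Kuru, Birbil, Gürbüzbalaban and Yıldırım for the differentially private heavy ball method on strongly convex quadratics. The bound is the sum of a decaying term and a noise term, which are usually obtained by different tools. We derive both from one telescoping identity, applied at two scales. The proof uses no matrix powers, no Lyapunov equation and no limits, and it treats real, complex and repeated characteristic roots alike. It covers every stable choice of the stepsize and the momentum parameter. The resulting constants are explicit and sharp, and the noise term is at most half of the original one.
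\end{abstract}

\section{Introduction} \label{sec:intro}

When a model is fitted to sensitive data by a gradient method, its iterates can disclose information about individual records. Differential privacy \cite{Dwork} limits this disclosure, and a standard way to achieve it is to perturb every gradient. A longer run then requires larger perturbations. To tune such an algorithm, one needs an error bound that holds after finitely many iterations and shows how the parameters amplify the noise.

Kuru, Birbil, Gürbüzbalaban and Yıldırım \cite{Kuru} study this question for Polyak's heavy ball (HB) method \cite{Polyak} and for Nesterov's accelerated gradient (NAG) method. Their theorems on NAG are adapted from \cite{Aybat}. Our subject is the main theorem proved in their paper, \cite[Theorem 3.5]{Kuru}.\footnote{The numbering, and our comments on the printed statement, refer to the arXiv version of August 2020.} It bounds the expected suboptimality of HB on a quadratic, for arbitrary stable parameters, by a term of order $t^{2}\rho^{2t}$ plus an explicit multiple of the noise variance. Here $\rho$ is the rate of the noise-free method. The theorem extends \cite[Theorem 12]{Can}, which treats Polyak's choice of parameters.

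Each of the two terms has its own literature. The decaying term has been studied by solving the recursion in terms of its characteristic roots, or by estimating powers of a $2\times2$ matrix; see for instance \cite{Flammarion, Danilova, Hagedorn}. That the extreme eigenvalues of the Hessian determine the rate follows from the Jury stability criterion \cite{MRJ22}. The noise term is a stationary variance, which is computed from a Lyapunov equation or from the moment equations of an autoregressive process \cite{MRJ21, Gitman, Lee}.

\smallskip
\textbf{Contributions:} We show that one elementary lemma yields both terms. The lemma comes from summing the identity
\begin{equation} \label{eq:identity}
(y-cz)^{2}-(cy-z)^{2}=(1-c^{2})(y^{2}-z^{2})
\end{equation}
along a three-term recursion. Applied to the response $h_{k}$ of HB to a unit impulse, it gives the noise term. Applied to $h_{k}/\rho^{k}$, it gives the decaying term. The resulting proof is self-contained and sharpens the bound of \cite{Kuru}. The printed statement in \cite{Kuru} differs in two places from the statement addressed by its proof. We prove the latter, and show by examples that both corrections are necessary.

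Several ideas that we use are classical. Identity \eqref{eq:identity} is the one behind the Schur--Cohn recursion and the energy balance of lattice filters \cite{GrayMarkel}. The parameters $b,c$ of our lemma are, up to sign, the reflection coefficients of linear prediction, where the variance formula $1/[(1-b^{2})(1-c^{2})]$ is well known \cite{Makhoul}. Splitting the error into bias and variance along eigenvectors is standard \cite{Flammarion}. Rescaling by $\rho$, and the affine dependence of the characteristic polynomial on the eigenvalue, are used in \cite[Lemmas 2 and 3]{MRJ22}. What we have not found in earlier work is the use of the same finite energy balance, at two scales, to prove the entire bound.

Finally, as in \cite{Kuru}, the noise need not be independent across iterations. We only require it to be uncorrelated with the current state and to have bounded second moments.

\section{Preliminaries} \label{sec:prelim}

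We minimize a strongly convex quadratic function, written in terms of its minimizer $x^{\ast}$ and its minimum value $F^{\ast}$ as
\begin{equation} \label{eq:F}
F(x)=F^{\ast}+\tfrac12 (x-x^{\ast})^{\top}Q(x-x^{\ast}), \quad x\in\RR^{d}.
\end{equation}
The matrix $Q$ is symmetric, with eigenvalues $\lambda_{1},\ldots,\lambda_{d}\in[\mu,L]$, where $0<\mu\le L$. For a stepsize $\alpha>0$ and a momentum parameter $0<\beta<1$, the HB iteration with gradient noise $w_{t}$ is
\begin{equation} \label{eq:HB}
x_{t+1}=x_{t}-\alpha(\nabla F(x_{t})+w_{t})+\beta(x_{t}-x_{t-1}), \quad 0\le t<T.
\end{equation}
Its state is the vector $\xi_{t}=(x_{t},x_{t-1})\in\RR^{2d}$, and we set $\xi^{\ast}=(x^{\ast},x^{\ast})$. The initial state may be random. The characteristic polynomial of \eqref{eq:HB} at an eigenvalue $\lambda$ is
\[
p_{\lambda}(z)=z^{2}-s_{\lambda}z+\beta, \qquad s_{\lambda}=1+\beta-\alpha\lambda.
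\]
Denoting its roots by $a_{\lambda,\pm}$, we define the rate
\begin{equation} \label{eq:rho}
\rho=\max\{|a_{\mu,+}|,\,|a_{\mu,-}|,\,|a_{L,+}|,\,|a_{L,-}|\}.
\end{equation}

\section{Differentially Private Heavy Ball Algorithm} \label{sec:HB}

The algorithm DP-SHB of \cite{Kuru} is \eqref{eq:HB}, where $w_{t}$ is a freshly drawn centered Laplace vector, plus a centered sampling error if mini-batches are used. The scale of the Laplace noise depends on the horizon $T$. We need only the following properties.

\begin{asmp}[Uncorrelated noise] \label{asmp:noise}
We have $\EE\norm{\xi_{0}}^{2}<\infty$, and there is a constant $\sigma_{T}^{2}$ such that
\[
\EE[w_{t}w_{t}^{\top}]\preceq\sigma_{T}^{2}I_{d}, \qquad \EE[w_{t}(\xi_{t}-\xi^{\ast})^{\top}]=0, \qquad 0\le t<T.
\]
\end{asmp}

The two moment bounds make all the iterates square integrable. The last condition holds whenever $\EE(w_{t}\mid\xi_{t})=0$, and so it holds for DP-SHB. For example, with $n$ records, gradient sensitivity at most $S_{1}$, privacy level $\epsilon$ and no subsampling, the noise chosen in \cite{Kuru} satisfies the assumption with $\sigma_{T}^{2}=2S_{1}^{2}T^{2}/(n\epsilon)^{2}$.

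\subsection{Analysis of DP-SHB for quadratic objectives} \label{sec:analysis}

We first outline the argument. Along an eigenvector of $Q$, the error obeys a scalar three-term recursion. If $h_{k}$ is the impulse response of this recursion, then the initial state enters the error at time $t$ through $h_{t}$ and $h_{t-1}$, and the noise enters through $\sum_{k<t}h_{k}^{2}$. We therefore need a pointwise bound and a bound on a sum of squares. The next lemma provides both.

\begin{lem} \label{lem:main}
Let $b,c\in[-1,1]$, and let $g_{-1}=0$, $g_{0}=1$ and $g_{k+1}=(1+b)c\,g_{k}-b\,g_{k-1}$ for $k\ge0$. Then, for every $t\ge0$,
\[
(1-b^{2})(1-c^{2})\sum_{k=0}^{t-1}g_{k}^{2}\le1 \qquad\text{and}\qquad |g_{t}|\le t+1.
\]
\end{lem}

\begin{proof}
Put $u_{k}=g_{k}-cb\,g_{k-1}$. Then $u_{0}=1$, and the recursion reads $u_{k+1}=c\,g_{k}-b\,g_{k-1}$. Summing \eqref{eq:identity} with $y=g_{k}$ and $z=b\,g_{k-1}$ gives
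\begin{equation} \label{eq:energy}
1-u_{t}^{2}=(1-c^{2})\sum_{k=0}^{t-1}\left(g_{k}^{2}-b^{2}g_{k-1}^{2}\right)\ \ge\ (1-c^{2})(1-b^{2})\sum_{k=0}^{t-1}g_{k}^{2}\ \ge\ 0.
\end{equation}
This proves the first claim. It also shows that $|u_{t}|\le1$, so that $|g_{t}|\le|g_{t-1}|+1$, which proves the second.
\end{proof}

We now state the error bound. Its proof, which applies Lemma \ref{lem:main} twice, is in Appendix \ref{app:main}.

\begin{thm} \label{thm:main}
Let $F$ be as in \eqref{eq:F}, and let the iterates \eqref{eq:HB} satisfy Assumption \ref{asmp:noise}. If $\rho<1$, then for all $0\le t\le T$,
\begin{equation} \label{eq:sharp}
\EE[F(x_{t})]-F^{\ast}\le C_{t}^{2}\rho^{2t}\,\EE\norm{\xi_{0}-\xi^{\ast}}^{2}+\frac{\sigma_{T}^{2}}{2}\sum_{i=1}^{d}\lambda_{i}J(\lambda_{i}),
\end{equation}
where
\[
C_{t}^{2}=\frac{L}{2}\left[(t+1)^{2}+\rho^{2}t^{2}\right], \qquad
J(\lambda)=\frac{\alpha(1+\beta)}{(1-\beta)\,\lambda\,(2+2\beta-\alpha\lambda)}>0 \quad (\mu\le\lambda\le L).
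\]
In particular, the bound of \cite[Theorem 3.5]{Kuru} holds with $C_{t}\le\sqrt{L}\,(t+1)$, namely
\begin{equation} \label{eq:original}
\EE[F(x_{t})]-F^{\ast}\le V(\xi_{0})\,C_{t}^{2}\rho^{2t}+L\,m(\alpha,\beta),
\end{equation}
where
\[
V(\xi_{0})=\EE\norm{(\xi_{0}-\xi^{\ast})(\xi_{0}-\xi^{\ast})^{\top}}+\frac{\sigma_{T}^{2}\alpha^{2}}{1-\rho^{2}}, \qquad m(\alpha,\beta)=\sigma_{T}^{2}\sum_{i=1}^{d}J(\lambda_{i}).
\]
\end{thm}

The first term of \eqref{eq:sharp} does not involve the noise, and so it does not depend on the privacy level. The second term is at most $\frac{L}{2}m(\alpha,\beta)$, and it agrees with the known steady-state error under white noise \cite[Theorem 1 and Remark 1]{MRJ21}. Neither term can be reduced in general, as we verify in Appendix \ref{app:sharp}.

\begin{prop} \label{prop:sharp}
In the setting of Theorem \ref{thm:main}, the following hold.
\begin{enumerate}
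\item[(i)] If the iteration is continued indefinitely with $\EE[w_{t}w_{t}^{\top}]=\sigma^{2}I_{d}$ for a fixed $\sigma$, then $\EE[F(x_{t})]-F^{\ast}\to\frac{\sigma^{2}}{2}\sum_{i}\lambda_{i}J(\lambda_{i})$.
\item[(ii)] Suppose that $\sigma_{T}=0$, that $L>\mu$ is an eigenvalue of $Q$, and that $\alpha=4/(\sqrt{L}+\sqrt{\mu})^{2}$ and $\beta=(\sqrt{L}-\sqrt{\mu})^{2}/(\sqrt{L}+\sqrt{\mu})^{2}$. Then, for each $t$, equality holds in \eqref{eq:sharp} for some $\xi_{0}\ne\xi^{\ast}$.
\end{enumerate}
\end{prop}

\subsection{Relation to the printed statement} \label{sec:statement}

Theorem \ref{thm:main} departs from the wording of \cite[Theorem 3.5]{Kuru} in two places. In each of them it follows the proof in \cite[Appendix B.3]{Kuru}, and the literal wording would make the statement false.

\begin{rem}[The rate] \label{rem:rate}
The proof in \cite{Kuru} defines $a_{\lambda,\pm}$ as we do. The printed statement lists instead the roots of $z^{2}-(1+\beta)(1-\alpha\lambda)z+\beta(1-\alpha\lambda)$, which is the characteristic polynomial of NAG. Take $Q=\operatorname{diag}(\mu,L)=\operatorname{diag}(1/2,1)$, $x^{\ast}=0$, $\alpha=1$, $\beta=1/2$, $x_{0}=x_{-1}=(R,0)$ and independent centered noise. The printed formula gives the rate $1/2$. The mean $y_{t}$ of the first coordinate of $x_{t}$ satisfies $y_{t+1}=y_{t}-y_{t-1}/2$, and hence $y_{t+4}=-y_{t}/4$. When $4$ divides $t$, the expected suboptimality is therefore at least $2^{-t}R^{2}/4$. Letting $R\to\infty$ in \eqref{eq:original} with the rate $1/2$ would force $C_{t}^{2}\ge2^{t}/8$, contrary to $C_{t}=\mathcal{O}(t)$.
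\end{rem}

\begin{rem}[The conditioning] \label{rem:noise}
The printed hypotheses are $\EE(w_{t}\mid x_{t})=0$ and $\EE(w_{t}w_{t}^{\top}\mid x_{t})\preceq\sigma_{T}^{2}I_{d}$. The second implies our moment bound. The first must be read as conditioning on the whole state $\xi_{t}$. This is how the introduction of \cite{Kuru} describes it and how the proof uses it, and the noise of DP-SHB has this property. Under this reading, Assumption \ref{asmp:noise} is weaker than the hypotheses of \cite{Kuru}.

For arbitrary noise, conditioning on $x_{t}$ alone is not enough. Take $F(x)=x^{2}/2$ on $\RR$, $\mu=L=1$, $\alpha=3/2$ and $\beta=1/2$, so that $\rho^{2}=1/2$. Let $x_{0},x_{-1}$ be independent uniform signs and let $w_{t}=x_{t-1}/3$. Then $x_{t+1}=-x_{t-1}$, so consecutive iterates are always independent uniform signs. Thus $\EE(w_{t}\mid x_{t})=0$ and $w_{t}^{2}=1/9$. But $F(x_{t})-F^{\ast}=1/2$ for all $t$, whereas the right-hand side of \eqref{eq:original} tends to $1/3$.
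\end{rem}

\subsection{Comparison with existing analyses} \label{sec:comparison}

The proof in \cite{Kuru} has four ingredients besides diagonalization and the vanishing of the cross terms between noise and state. So does the shortest proof that we could assemble from the other works cited above.
\begin{enumerate}
\item \emph{Locating the roots for $\mu<\lambda<L$.} This is done by quasi-convexity of the spectral radius in \cite{Kuru}, where the computation is omitted, or by both directions of the Jury criterion in \cite{MRJ22}.
\item \emph{Passing from the roots to a bound of order $t\rho^{t}$.} This is done by separating semisimple from defective eigenvalues in \cite{Kuru}, or by an explicit triangularization in \cite{Hagedorn}.
\item \emph{Evaluating the stationary variance.} This requires its existence and the solution of a linear system \cite{MRJ21, Lee}. In \cite{Kuru} the value is used without derivation.
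\item \emph{Comparing time $t$ with stationarity.} In \cite{Kuru}, following \cite{Can}, this is done by estimating the tail of a matrix series.
\end{enumerate}
In our proof, the single line \eqref{eq:energy} replaces the last three ingredients. The first is not needed, because we never locate the roots of $p_{\lambda}$ for $\mu<\lambda<L$. We use only the sign of $p_{\lambda}$ at $\pm\rho$ and $\pm1$, which it inherits from $p_{\mu}$ and $p_{L}$.

\section{Conclusions} \label{sec:conclusions}

We derived the error bound for DP-SHB on quadratics from one telescoping sum. At the scale $1$ the sum controls the accumulated noise, and at the scale $\rho$ it controls the effect of the initial state. Both estimates are sharp. The argument relies on the linearity of the gradient, so it does not address the results of \cite{Kuru} for general smooth strongly convex objectives.

\appendix

\section{Omitted Proofs} \label{app:proofs}

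\subsection{Proof of Theorem \ref{thm:main}} \label{app:main}

\begin{proof}
Fix $\lambda\in[\mu,L]$, write $s=s_{\lambda}$, and define the impulse response by
\[
h_{-1}=0, \qquad h_{0}=1, \qquad h_{k+1}=s\,h_{k}-\beta h_{k-1}.
\]

\emph{Step 1: the lemma at two scales.} The monic quadratics $p_{\mu}$ and $p_{L}$ have no real root outside $[-\rho,\rho]$, so they are positive there. Hence so is their convex combination $p_{\lambda}$. For $r\in\{\rho,1\}$ this gives $p_{\lambda}(\pm r)\ge0$, that is, $r|s|\le r^{2}+\beta$. Also $0<\beta\le\rho^{2}$, since $\beta$ is the product of the roots of $p_{\mu}$. Therefore
\[
b=\frac{\beta}{r^{2}} \qquad\text{and}\qquad c=\frac{rs}{r^{2}+\beta}
\]
lie in $[-1,1]$. Since $(1+b)c=s/r$, Lemma \ref{lem:main} applies to $g_{k}=h_{k}/r^{k}$. Taking $r=\rho$ in its second claim and $r=1$ in its first claim, we get
\begin{equation} \label{eq:h}
|h_{t}|\le(t+1)\rho^{t}, \qquad
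\alpha^{2}\sum_{k=0}^{t-1}h_{k}^{2}\le\frac{\alpha^{2}(1+\beta)}{(1-\beta)\,p_{\lambda}(1)\,p_{\lambda}(-1)}=J(\lambda).
\end{equation}
Here we used that $1-c^{2}=p_{\lambda}(1)p_{\lambda}(-1)/(1+\beta)^{2}$ when $r=1$, where $p_{\lambda}(1)=\alpha\lambda$ and $p_{\lambda}(-1)=2+2\beta-\alpha\lambda$ are positive because $\rho<1$.

\emph{Step 2: the error along an eigenvector.} Let $v$ be a unit eigenvector of $Q$ with eigenvalue $\lambda$, and put $e_{k}=v^{\top}(x_{k}-x^{\ast})$ and $\omega_{k}=v^{\top}w_{k}$. By \eqref{eq:HB},
\[
e_{k+1}=s\,e_{k}-\beta e_{k-1}-\alpha\omega_{k}.
\]
Fix $t\le T$, and consider the noise-free forecast of $e_{t}$ made at time $k$,
\[
Y_{k}=h_{t-k}\,e_{k}-\beta h_{t-k-1}\,e_{k-1}, \quad 0\le k\le t.
\]
Then $Y_{t}=e_{t}$, and the recursions for $e$ and $h$ give $Y_{k+1}=Y_{k}-\alpha h_{t-k-1}\omega_{k}$ for $k<t$. Since $Y_{k}$ is a linear function of $\xi_{k}-\xi^{\ast}$, Assumption \ref{asmp:noise} gives $\EE[Y_{k}\omega_{k}]=0$. Squaring, taking expectations and summing over $k$, we obtain
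\begin{equation} \label{eq:split}
\EE[e_{t}^{2}]=\EE\left[(h_{t}e_{0}-\beta h_{t-1}e_{-1})^{2}\right]+\alpha^{2}\sum_{k=0}^{t-1}h_{t-k-1}^{2}\,\EE[\omega_{k}^{2}].
\end{equation}
By the Cauchy--Schwarz inequality, \eqref{eq:h}, $\beta\le\rho^{2}$ and $\EE[\omega_{k}^{2}]\le\sigma_{T}^{2}$,
\[
\EE[e_{t}^{2}]\le\left[(t+1)^{2}+\rho^{2}t^{2}\right]\rho^{2t}\,\EE[e_{0}^{2}+e_{-1}^{2}]+\sigma_{T}^{2}J(\lambda).
\]
Multiply by $\lambda/2$, use $\lambda\le L$ in the first term, and sum over an orthonormal eigenbasis of $Q$. This gives \eqref{eq:sharp}. Finally, \eqref{eq:original} follows because $\lambda_{i}\le L$ and $\norm{zz^{\top}}=\norm{z}^{2}$ for every vector $z$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}} \label{app:sharp}

\begin{proof}
(i) By \eqref{eq:h}, $h_{t}\to0$. Hence $u_{t}\to0$ in \eqref{eq:energy} when $r=1$, and the equality in \eqref{eq:energy} gives $\alpha^{2}\sum_{k\ge0}h_{k}^{2}=J(\lambda)$. By \eqref{eq:split}, $\EE[e_{t}^{2}]\to\sigma^{2}J(\lambda)$ along every eigenvector.

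(ii) This is the double-root case studied in \cite{Danilova}. For these parameters $p_{\mu}(z)=(z-\sqrt{\beta})^{2}$ and $p_{L}(z)=(z+\sqrt{\beta})^{2}$. Thus $\beta=\rho^{2}$, and $h_{k}=(k+1)(-\rho)^{k}$ for $\lambda=L$. Choose $x_{0}-x^{\ast}$ and $x_{-1}-x^{\ast}$ along an eigenvector for $L$, with $(e_{0},e_{-1})=(h_{t},-\beta h_{t-1})$. Then every inequality after \eqref{eq:split} is an equality.
\end{proof}

\end{document}
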